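# Worst-case acceleration without memory by means of an eigenvector test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restarted gradient-type methods that carry nothing but the current iterate from one cycle to the next. Consider strictly convex quadratics with condition number $\kappa$, and cycles of $m$ matrix-vector products. If a cycle depends continuously on the residual, then reducing the residual by a factor $\tau$ takes at least $\frac{\kappa-1}{2m}\log\frac1\tau$ products in the worst case. We show that the eigenvector test of Chehab, Kemlin, Raydan and Saad can remove this barrier. The test is applied to the power iterates of the residual, and its outcome selects a polynomial filter from a fixed family. The resulting method is deterministic and monotone, and it uses no spectral bounds. Its complexity bound, valid in every dimension and from every starting point, decreases exponentially with $m$ until it is nearly of order $\sqrt\kappa$. When spectral bounds are known, a variant with $m\le\log^5\kappa$ attains the worst-case rate of the unrestarted conjugate gradient method, including its leading constant. A local result is given for non-quadratic functions.

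**Keywords:** Gradient-type methods, restarted Krylov methods, eigenvector test, worst-case complexity

**AMS Subject Classification:** 65F10, 65K05, 90C25, 90C60

## 1 Introduction

We consider the optimization problem
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12x^\top Ax-b^\top x, \tag{1.1}$$
where $A$ is symmetric with spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$, and we put $\kappa=\lambda_+/\lambda_-$. With the residual $r_k=b-Ax_k$, a cycle of a restarted gradient-type method reads
$$x_{k+1}=x_k+A^{-1}\big(I-R_k(A)\big)r_k,\qquad r_{k+1}=R_k(A)r_k, \tag{1.2}$$
where $R_k$ is a real polynomial of degree at most $m$ with $R_k(0)=1$. No inverse is actually needed, and a cycle is counted as $m$ products with $A$.

We call the method *memoryless of length $m$* if a fixed deterministic rule computes $R_k$ from the numbers $r_k^\top A^ir_k/r_k^\top r_k$, $1\le i\le 2m$. These are the data delivered by $m$ Lanczos steps. The rule may know $\lambda_\pm$, but it has no earlier vector, no earlier steplength and no iteration counter.

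Steepest descent, the minimal residual (MR) method and the restarted conjugate gradient (CG) method are memoryless. Their slow asymptotic regimes have been studied from Akaike [2] and Forsythe [9] to the recent work [7], and using another fixed power of $A$ in the Rayleigh quotient does not help [15]. Relaxing the steplength, on the other hand, helps greatly in experiments [17].

Chehab, Kemlin, Raydan and Saad [6] combine relaxation with a test of whether the residual is nearly an eigenvector. When it is, their Lanczos-based acceleration (LBA) performs a Krylov projection. A switch on the same angle appears in the adaptive steepest descent method of Zhou, Gao and Dai [20]. The advantage claimed in [6] for LBA over its competitors is that it keeps no history. This raises a question:

> *Can an eigenvector test make a memoryless method provably faster in the worst case, and how much of the speed of CG can it recover?*

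To our knowledge, the best published guarantee for a memoryless method is the classical one for restarted CG, of order $(\kappa/m)\log(1/\tau)$ products when $m\le\sqrt\kappa$. The methods known to reach the order $\sqrt\kappa$ use momentum, a counter or a record of earlier steps [1, 16, 18, 19], or random numbers [3, 12]. Lower bounds for stationary methods are given in [4, 5], for coefficients that do not depend on the residual.

We show that all of the worst-case speed of CG can be recovered, and that a discontinuous ingredient such as the test is indispensable. The table gives the worst-case number of products per unit of $\log(1/\tau)$ as $\tau\to0$.

| Method | Products | Statement |
|---|---|---|
| any continuous memoryless rule | $\ge(\kappa-1)/(2m)$ | Theorem 2.1 |
| LBA, for large $\kappa$ | $\ge(\kappa-1)/2$ | Remark 2.2 |
| Algorithm 1, for $\delta>0$ and $m\ge m_\delta$ | $\le C_\delta\,m\,(\kappa^{1/2+\delta}+\kappa e^{-cm})$ | Corollary 3.5(a) |
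| Algorithm 1, with some $m\le\log^5\kappa$ | $O(\sqrt\kappa\log^6\kappa)$ | Corollary 3.5(b) |
| a variant using $\lambda_\pm$, with some $m\le\log^5\kappa$ | $\le(\frac12+o(1))\sqrt\kappa$ | Theorem 3.7 |

Several ingredients have precedents. Manteuffel [14] uses the power method to tune a polynomial iteration. Repairing long steps by many shorter ones is familiar from stiff differential equations [8, 10]. Placing zeros where the residual polynomial is large is the principle of Leja points [18]. Our filters are sections of classical canonical products [13]. The new point is a family of low-degree filters that can be scheduled from the current residual alone, using only the location of one of its eigenvalues up to a constant factor.

Section 2 establishes the barrier for continuous rules. Section 3 contains the algorithm and the main results, and Section 4 treats non-quadratic functions. The estimates on the filters are proved in Section 5. Arithmetic is exact throughout.

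## 2 Continuous rules on quadratic functionals

**General considerations.** For $v\ne0$, let $\mu_i=v^\top A^iv$ and
$$\theta(v)=\frac{\mu_2}{\mu_1},\qquad \chi(v)=\frac{\|v-Av/\theta(v)\|}{\|v\|},\qquad\text{so that}\qquad 1-\chi(v)^2=\frac{\mu_1^2}{\mu_0\mu_2}. \tag{2.1}$$
The ratios $\mu_{i+1}/\mu_i$ lie in $[\lambda_-,\lambda_+]$ and are nondecreasing in $i$, by the Cauchy–Schwarz inequality. The eigenvector test of [6] is $\chi(r)<\varepsilon$. The MR steplength is $\alpha=1/\theta(r)$, and an MR step with relaxation factor $\sigma$ satisfies
$$\|r-\sigma\alpha Ar\|^2=\big[1-\sigma(2-\sigma)(1-\chi(r)^2)\big]\,\|r\|^2. \tag{2.2}$$
We write $T_m$ for the Chebyshev polynomial of degree $m$.

**A fixed point obstruction.** A memoryless method is called *continuous* if, for each $A$, the map $r_k\mapsto r_{k+1}$ is continuous on $\mathbb R^n\setminus\{0\}$. Restarted CG is continuous. So is MR with any relaxation factor that is a continuous function of $\chi(r)$.

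**Theorem 2.1.** *Let $\kappa>1$. For every continuous memoryless method of length $m$, there are a matrix of order $m+1$ with spectrum in $[\lambda_-,\lambda_+]$ and a residual $r_0\neq0$ such that $\|r_k\|=\zeta^k\|r_0\|$ for all $k$, where*
$$\zeta\ \ge\ \zeta_*:=1\Big/T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)\ \ge\ \exp\Big(-\frac{2m^2}{\kappa-1}\Big).$$

**Proof.** We adapt the standard existence argument for Nash equilibria. Let $A=\operatorname{diag}(\xi_0,\dots,\xi_m)$, where the $\xi_i$ are the extremal points of $T_m$ transplanted to $[\lambda_-,\lambda_+]$. By alternation, every $R$ of degree at most $m$ with $R(0)=1$ satisfies $\max_i|R(\xi_i)|\ge\zeta_*$.

For a probability vector $w$, let $R_w$ be the polynomial selected at $r=(\sqrt{w_i})_i$, and put $F_i(w)=R_w(\xi_i)^2$. Each $F_i$ is continuous on $\{w_i>0\}$. For small $\delta>0$, let $\Delta_\delta$ be the set of probability vectors with all entries at least $\delta$. By Brouwer's theorem, the map $w\mapsto\operatorname{proj}_{\Delta_\delta}(w+F(w))$ has a fixed point $w^\delta$. This point maximizes the linear form $\langle F(w^\delta),\cdot\rangle$ on $\Delta_\delta$. Hence
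$$F_i(w^\delta)=\max_jF_j(w^\delta)\ge\zeta_*^2\qquad\text{whenever }w_i^\delta>\delta .$$

Let $w^*$ be a limit point of $w^\delta$ as $\delta\to0$. On the support of $w^*$, the numbers $F_i(w^*)$ have a common value $\zeta^2\ge\zeta_*^2$. Starting from $r_0=(\sqrt{w_i^*})_i$, one cycle multiplies every squared component by $\zeta^2$. The rule then sees the same data and selects the same polynomial, at every cycle.

Finally, $\log T_m$ is concave on $[1,\infty)$, with value $0$ and derivative $m^2$ at $1$. This gives the last inequality. ∎

The constant $\zeta_*$ is sharp, since the restarted Chebyshev iteration attains it.

**Remark 2.2.** LBA is discontinuous, but it does not escape the obstruction. Fix $\sigma,\varepsilon\in(0,1)$ and let $A=\operatorname{diag}(\lambda_-,\lambda_+)$. For large $\kappa$ we can choose $r_0$ with $\theta(r_0)=\sigma(\lambda_-+\lambda_+)/2$. The relaxed step multiplies the two components by $\pm(\kappa-1)/(\kappa+1)$, so it leaves $\theta$ and $\chi$ unchanged. By (2.2), $\chi(r_0)\to1$ as $\kappa\to\infty$. For large $\kappa$ the test is therefore never passed, and the rate is $(\kappa-1)/(\kappa+1)$.

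**Conclusions.** No continuous rule improves on restarted Chebyshev iteration in the worst case. A test on the residual alone may never be passed. We therefore test further vectors of the Krylov sequence.

## 3 Spectral acceleration without memory

### 3.1 Preliminaries

Fix $0<\sigma\le1$ and $0<\varepsilon_0\le\varepsilon<1$, and put
$$\rho=1-\varepsilon_0^2,\qquad \varepsilon'=\frac{1+\varepsilon}2,\qquad c_\varepsilon=1-\Big(\frac{\varepsilon}{\varepsilon'}\Big)^2,\qquad K=\frac{64}{1-\varepsilon}.$$
The algorithm uses $\varepsilon_0=\varepsilon$. A smaller $\varepsilon_0$ allows for inexact tests. Let $\omega_r$ be the spectral measure of $r$: its mass at an eigenvalue is the squared norm of the corresponding component of $r$.

The next two lemmas show that both outcomes of the test are informative.

**Lemma 3.1.** *If $\chi(A^pr)\ge\varepsilon_0$ for $\nu$ distinct integers $p\ge1$, then $\theta(r)\le\rho^\nu\lambda_+$.*

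**Proof.** In the notation of (2.1),
$$\big(1-\chi(Av)^2\big)\,\theta(Av)=\mu_3/\mu_2\ge\mu_2/\mu_1=\theta(v).$$
Apply this to $v=r,Ar,A^2r,\dots$ and use $\theta\le\lambda_+$. ∎

**Lemma 3.2.** *Let $v=A^pr$ with $p\le m$ and $\chi(v)\le\varepsilon$. Put $\theta=\theta(v)$ and $\mathcal I=[(1-\varepsilon')\theta,(1+\varepsilon')\theta]$. Then*
$$\omega_r(\mathcal I)\ \ge\ c_\varepsilon(2\theta)^{-2p}\|v\|^2\ \ge\ c_\varepsilon(2\kappa)^{-2m}\|r\|^2 .$$

**Proof.** We have $\int(1-\lambda/\theta)^2d\omega_v\le\varepsilon^2\|v\|^2$, so Markov's inequality gives $\omega_v(\mathcal I)\ge c_\varepsilon\|v\|^2$. The first bound follows from $d\omega_v=\lambda^{2p}d\omega_r$ and $\lambda\le2\theta$ on $\mathcal I$. The second follows from $\|v\|\ge\lambda_-^p\|r\|$ and $\theta\le\lambda_+$. ∎

### 3.2 A family of filters

Given a large integer $t$, set
$$\eta=\frac{\log t}{t},\qquad\gamma=\frac12+\eta,\qquad\beta=\frac1\gamma,\qquad q=t^3,\qquad d=t^4 . \tag{3.1}$$
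The *filter of level* $j\in\mathbb Z$ is
$$P_j(\lambda)=\prod_{i=t+1}^{d}\Big(1-\frac{\lambda}{(iq^j)^\beta}\Big). \tag{3.2}$$
It is intended for eigenvalues with $\lambda^\gamma$ roughly between $q^j$ and $q^{j+1}$. It damps these, does not amplify smaller ones, and may strongly amplify larger ones.

We have $\log|P_j(\lambda)|=\ell(\lambda^\gamma/q^j)$, where
$$\ell(y)=\sum_{i=t+1}^dh(y,i),\qquad h(y,s)=\log\big|1-(y/s)^\beta\big| .$$
With $\ell^+=\max(\ell,0)$, we also define
$$E(y)=\sum_{i\ge1}q^{-i}\ell^+(q^iy),\qquad\qquad B(y)=-\int_d^\infty h(y,s)\,ds\quad(0\le y\le d).$$
The function $E$ bounds the amplification caused by all lower levels, when each level is used $q$ times less often than the one above it. Part (a) of the next lemma says that a filter outweighs this amplification throughout its own range. The proof is in Section 5.1.

**Lemma 3.3.** *If $t$ is large enough in terms of $K$, then:*

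*(a) $\ell(y)+E(y)\le-y/(10Kt)$ for $1/K\le y\le Kq$;*

*(b) $\ell(y)+E(y)\le-y/(10Kt)+B(y)$ for $1/K\le y\le d$;*

*(c) $\ell\le0$ on $[0,Kq]$, and $E\le t^2$ on $[1/K,d]$.*

### 3.3 The algorithm and its convergence

Choose a number $\nu\ge1$ of tests and put $m=d+\nu$.

> **Algorithm 1** (one cycle, from $x$ with $r=b-Ax\ne0$)
>
> 1. Compute $Ar,\dots,A^mr$.
> 2. If $\chi(A^pr)<\varepsilon$ for some $p\in\{d,\dots,m-1\}$, take the first such $p$. Let $j$ be the integer with $q^j\le\theta(A^pr)^\gamma<q^{j+1}$, and set $R=P_j$.
> 3. Otherwise set $R(\lambda)=1-\sigma\lambda/\theta(r)$.
> 4. Update $x$ and $r$ by (1.2).

This method is memoryless of length $m$ and does not use $\lambda_\pm$. We analyze a larger class of iterations, in which the decisions need only be roughly right. A cycle is called *admissible* if it is of one of two types.

- A *filter step of level $j$* has $R=P_j$, and there is $p\in\{d,\dots,m-1\}$ with $\chi(A^pr)\le\varepsilon$ and $q^j/2\le\theta(A^pr)^\gamma\le2q^{j+1}$.
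- An *MR step* has $R(\lambda)=1-\sigma\lambda/\theta(r)$, and $\chi(A^pr)\ge\varepsilon_0$ for all $p\in\{d,\dots,m-1\}$.

**Theorem 3.4.** *There are constants $t_0$ and $C$, depending only on $\varepsilon$ and $\sigma$, with the following property. Let $t\ge t_0$, $\nu\ge1$ and $0<\tau<1$. Along any sequence of admissible cycles for (1.1), the norms $\|r_k\|$ are nonincreasing, and $\|r_N\|>\tau\|r_0\|$ implies*
$$N\le Ct\Big[\kappa^\gamma\Big(\log\frac1\tau+m\log2\kappa\Big)+\kappa\,\rho^{(1-\gamma)\nu}\log\frac1\tau\Big]. \tag{3.3}$$

**Proof.** *Step 1: monotonicity.* MR steps are covered by (2.2). Consider a filter step of level $j$, with $v,\theta,\mathcal I$ as in Lemma 3.2. By admissibility and the choice of $K$,
$$\lambda^\gamma/q^j\in[1/K,Kq]\quad\text{for }\lambda\in\mathcal I,\qquad\text{and}\qquad(16\theta)^\gamma/q^j\le Kq. \tag{3.4}$$
By Lemma 3.3, $|P_j|\le1$ on $[0,16\theta]$ and $1-P_j^2\ge1/(10K^2t)$ on $\mathcal I$. For $\lambda>16\theta$, Chebyshev's bound on the growth of polynomials and $p\ge d$ give
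$$|P_j(\lambda)|\le T_d\Big(\frac{\lambda}{8\theta}-1\Big)\le\Big(\frac\lambda{4\theta}\Big)^p .$$
Integrating $P_j^2-1$ against $\omega_r$ and using Lemma 3.2, we obtain
$$\|P_j(A)r\|^2-\|r\|^2\le\Big(4^{-p}-\frac{c_\varepsilon}{10K^2t}\Big)(2\theta)^{-2p}\|v\|^2 .$$
This is negative for large $t$, because $p\ge t^4$.

From now on we assume $\|r_N\|>\tau\|r_0\|$ and consider the cycles $k=0,\dots,N-1$.

*Step 2: the MR steps.* Let $\mathcal M$ be the set of their indices, and let $\alpha_k=1/\theta(r_k)$. Since $1-\chi(r_k)^2\ge\alpha_k\lambda_-$, formula (2.2) and Step 1 give
$$\sum_{k\in\mathcal M}\alpha_k\le\frac{2\log(1/\tau)}{\sigma\lambda_-}.$$
By Lemma 3.1, $1/\alpha_k\le\rho^\nu\lambda_+$ for $k\in\mathcal M$. With $S=\sum_{k\in\mathcal M}\alpha_k^\gamma$, it follows that
$$|\mathcal M|\le\frac2\sigma\,\kappa\rho^\nu\log\frac1\tau,\qquad \lambda_+^\gamma S\le\frac2\sigma\,\kappa\rho^{(1-\gamma)\nu}\log\frac1\tau . \tag{3.5}$$
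We shall also use, for $\lambda>0$,
$$\log|1-\sigma\alpha_k\lambda|\le\log^+(\alpha_k\lambda)\le(\alpha_k\lambda)^\gamma. \tag{3.6}$$

*Step 3: a filter step detects a surviving eigenvalue.* Let $\Pi_k=R_0\cdots R_{k-1}$, so that $d\omega_{r_k}=\Pi_k^2\,d\omega_{r_0}$. Suppose that cycle $k$ is a filter step. By Lemma 3.2 and $\|r_k\|>\tau\|r_0\|$, its interval $\mathcal I$ contains an eigenvalue $\lambda$ with
$$\log|\Pi_k(\lambda)|\ge-D,\qquad D:=\log\frac1\tau+m\log2\kappa+\frac12\log\frac1{c_\varepsilon}. \tag{3.7}$$

*Step 4: counting the filter steps.* Let $N_i$ be the number of filter steps of level $i$. We may assume that these numbers are not all zero. Choose $j$ maximizing $N_j/q^j$, and call the maximum $M$. Then $N_{j-i}\le q^{-i}N_j$ for all $i\ge1$.

Let $k$ be the last filter step of level $j$, take $\lambda$ from Step 3, and put $y=\lambda^\gamma/q^j$. By (3.4), $y\in[1/K,Kq]$. The product $\Pi_k$ contains exactly $N_j-1$ filters of level $j$. Filters of higher levels have modulus at most $1$ at $\lambda$, by Lemma 3.3(c). Together with (3.6) and Lemma 3.3(a), this gives
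$$\begin{aligned}-D&\le(N_j-1)\,\ell(y)+\sum_{i\ge1}N_{j-i}\,\ell^+(q^iy)+\lambda^\gamma S\\&\le(N_j-1)\big(\ell(y)+E(y)\big)+E(y)+\lambda^\gamma S\\&\le-\frac{N_j\,y}{10Kt}+d+\lambda^\gamma S .\end{aligned} \tag{3.8}$$
The terms with the factor $N_j-1$ are absent if $N_j=1$, and the last line uses $E(y)+y/(10Kt)\le d$. Since $N_jy=M\lambda^\gamma$ and $\lambda\ge\lambda_-$, we get
$$M\le10Kt\big[(D+d)\lambda_-^{-\gamma}+S\big].$$

Every level $i$ that is used satisfies $q^i\le2\lambda_+^\gamma$. Therefore
$$\sum_iN_i\le4M\lambda_+^\gamma\le40Kt\big[(D+d)\kappa^\gamma+\lambda_+^\gamma S\big].$$
Adding $|\mathcal M|$, and using (3.5) and $d\le m$, proves (3.3). ∎

**Corollary 3.5.** *Fix $\varepsilon$ and $\sigma$. The following bounds on the number of products that Algorithm 1 needs to reach $\|r_k\|\le\tau\|r_0\|$ hold for all $n$, $A$ and $x_0$.*

*(a) For every $\delta>0$ there is a choice of $t$ such that, for all $m>t^4$ and all $\kappa$, this number is at most*
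$$C_\delta\,m\Big[\kappa^{1/2+\delta}\Big(\log\frac1\tau+m\log2\kappa\Big)+\kappa e^{-cm}\log\frac1\tau\Big],\qquad c=\tfrac13\,|\log(1-\varepsilon^2)| .$$

*(b) For large $\kappa$, the choice $t=\lceil(\log\kappa)^{7/6}\rceil$, $\nu=d$ gives $m\le\log^5\kappa$, and the number is*
$$O\Big(\sqrt\kappa\,\log^6\kappa\,\Big(\log\frac1\tau+\log^6\kappa\Big)\Big).$$

**Proof.** For (a), take $t\ge t_0$ with $\eta\le\min(\delta,1/6)$, so that $1-\gamma\ge1/3$. For (b), note that $\kappa^\eta\to1$ and $\kappa\rho^{(1-\gamma)\nu}\to0$ as $\kappa\to\infty$, while $tm$ and $m\log2\kappa$ are $O(\log^6\kappa)$. ∎

Thus lengthening the cycle gains at most a factor of order $m$ for a continuous rule, whereas the test gains a factor exponential in $m$ until the term $\kappa^{1/2+\delta}$ takes over. The only knowledge of $A$ needed in (b) is the order of magnitude of $\log\kappa$.

**Remark 3.6.** A discontinuous rule in exact arithmetic could try to hide a counter in the remote digits of a Rayleigh quotient. Algorithm 1 does nothing of this kind. Theorem 3.4 still applies if an adversary decides every test with $\varepsilon_0\le\chi\le\varepsilon$, and misreports $\theta(A^pr)$ by a factor of up to $2$.

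### 3.4 Using spectral bounds

When $\lambda_\pm$ are known, the filters can be fitted to the two ends of the spectrum. This removes the logarithmic factor from the rate.

**Theorem 3.7.** *Fix $\varepsilon\in(0,1)$, and let $\lambda_\pm$ be given with $\kappa$ large. There is a memoryless method of length $m\le\log^5\kappa$, which uses the eigenvector test to choose among at most $\log\kappa$ fixed polynomials, and which reaches $\|r_k\|\le\tau\|r_0\|$ within*
$$\Big(\frac12+o(1)\Big)\sqrt\kappa\,\Big(\log\frac1\tau+\log^6\kappa\Big)$$
*products. The term $o(1)$ tends to zero as $\kappa\to\infty$, uniformly in $n$, $A$, $x_0$ and $\tau\in(0,1)$.*

The method and the proof are given in Section 5.2. The constant $\frac12$ cannot be improved, even by a Krylov method with unlimited memory. Indeed, for each $N$ there are $A$ and $r_0$ for which no residual polynomial of degree $N$ achieves a reduction better than $1/T_N\big(\frac{\kappa+1}{\kappa-1}\big)$; see [11].

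**Remark 3.8.** These are complexity results. The threshold $t_0$ is large, we have not optimized the powers of $\log\kappa$, and we make no claim about floating-point performance. The shortest cycle length compatible with the tolerances of Remark 3.6 and with a rate near $\sqrt\kappa$ remains unknown.

## 4 Extension to non-quadratic functions

Algorithm 1 applies to a twice differentiable $f$ if cycle $k$ uses $r_k=-\nabla f(x_k)$ and $A=\nabla^2f(x_k)$. Only Hessian-vector products are required.

**Proposition 4.1.** *Let $f$ be $C^2$ near a minimizer $x^*$, and let $A_*=\nabla^2f(x^*)$ be positive definite with condition number $\kappa$. With $t\geq t_0$ and $C$ as in Theorem 3.4, put $\Gamma=Ct\,(\kappa^\gamma+\kappa\rho^{(1-\gamma)\nu})$. If $x_0$ is close enough to $x^*$, then Algorithm 1 either terminates at $x^*$ or converges to it with*
$$\limsup_{k\to\infty}\|\nabla f(x_k)\|^{1/k}\le e^{-1/\Gamma}.$$

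**Proof.** Near $x^*$, the quantities $\|\nabla f(x)\|$ and $\|x-x^*\|$ are comparable, only finitely many levels can be selected, and the MR steplengths are bounded. Hence $x_{k+1}-x_k=O(\|r_k\|)$ and, as $x_k\to x^*$,
$$r_{k+1}=R_k(A_*)r_k+o(\|r_k\|)=O(\|r_k\|). \tag{4.1}$$

Fix $\tau\le1/4$, and let $N=N(\tau)$ be the least integer exceeding the right-hand side of (3.3). We claim that $\|r_N\|\le2\tau\|r_0\|$ whenever $x_0$ is close enough to $x^*$.

Otherwise, take a sequence of starting points tending to $x^*$ that violate the claim. Along a subsequence, the type, the level and the index $p$ of each of the $N$ cycles are constant, and $r_k/\|r_0\|$ converges to some $\hat r_k$ for $k\le N$. Since $\|\hat r_N\|\ge2\tau$, relation (4.1) shows that no $\hat r_k$ vanishes. Admissibility is defined by non-strict inequalities that are continuous in $(A,r)$ for $r\ne0$. So $(\hat r_k)$ is generated by admissible cycles for $A_*$, which contradicts Theorem 3.4.

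Repeated use of the claim with $\tau=1/4$ gives convergence. The claim for any $\tau\le1/4$ then applies to the tail of the sequence, and bounds the upper limit by $(2\tau)^{1/N(\tau)}$. Letting $\tau\to0$ finishes the proof. ∎

## 5 Detailed analysis of the filters

### 5.1 Proof of Lemma 3.3

In this subsection $K$ is fixed and $t\to\infty$. Note that $2-4\eta\le\beta<2$ and $t^\eta\to1$.

We start from the classical integral
$$\int_0^\infty\log|1-x|\,x^{-\gamma-1}\,dx=\frac\pi\gamma\cot\pi\gamma\qquad(0<\gamma<1).$$
The substitution $x=(y/s)^\beta$ gives
$$\int_0^\infty h(y,s)\,ds=-\pi\tan(\pi\eta)\,y\le-9\eta y. \tag{5.1}$$
The negative sign is the reason for taking $\gamma>\frac12$.

Expanding the logarithm, we have for $y\le d$ and large $t$
$$0\le B(y)=d\sum_{a\ge1}\frac{(y/d)^{a\beta}}{a(a\beta-1)}\le2y\Big(\frac yd\Big)^{\beta-1}. \tag{5.2}$$
Since $Kq/d=K/t$, it follows that
$$B(y)=O(y/t)=o(\eta y)\qquad\text{uniformly for }0<y\le Kq. \tag{5.3}$$

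Sums are compared with integrals as follows.

**Lemma 5.1.** *If $0\le i_0<d$ is an integer and $y\ge\max(1,i_0/2)$, then*
$$\sum_{i=i_0+1}^dh(y,i)\le\int_{i_0}^dh(y,s)\,ds+\log y+3 .$$

**Proof.** The function $h(y,\cdot)$ decreases on $(0,y)$, and it is negative and increasing on $(y,\infty)$. Let $i_1=\min(d,\max(i_0,\lfloor y\rfloor))$. Bound $h(y,i)$ by $\int_{i-1}^ih$ when $i\le i_1$, and by $\int_i^{i+1}h$ when $i>i_1$.

If $i_1=d$, we are done. Otherwise $y<d$, and the sum is at most $\int_{i_0}^dh-\int_{i_1}^{i_1+1}h$. Since $|1-x^\beta|\ge|1-x|$ for $x\ge0$, we have $-h(y,s)\le\log s-\log|s-y|$. As $i_1+1\le3y$, this gives
$$-\int_{i_1}^{i_1+1}h(y,s)\,ds\le\log(3y)+1+\log2\le\log y+3 .\qquad∎$$

**Proof of Lemma 3.3.** Let $1/K\le y\le d$. All estimates below are uniform in $y$. For $u\ge1$ we have $\ell^+(u)\le2d\log u$. Therefore $E(y)=O(t\log t)$, and
$$E(y)=q^{-1}\ell^+(qy)+O(t^{-2}\log t)=q^{-1}\ell^+(qy)+o(y/t). \tag{5.4}$$

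*Case 1: $\ell(qy)\le0$.* Then $(y/t)^\beta\le2$, since otherwise $(qy/i)^\beta>2$ for all $i\le d=qt$, and every term of $\ell(qy)$ would be positive. Consequently $y<2t$, and every term of $\ell(y)$ is nonpositive. For $2t<i\le3t$ we have
$$h(y,i)\le-(y/i)^\beta\le-\frac{y^2}{9t^2}.$$
Hence $\ell(y)\le-y^2/(9t)\le-y/(9Kt)$. By (5.4), $\ell(y)+E(y)\le-y/(10Kt)$, which gives both (a) and (b) in this case.

*Case 2: $\ell(qy)>0$.* We first show that
$$\ell(y)\le\int_t^dh(y,s)\,ds+3\eta y. \tag{5.5}$$
For $y\ge t/2$ this follows from Lemma 5.1, because $(\log y+3)/y\le2(\log t+3)/t\le3\eta$. For $y<t/2$, use $h(y,i)\le\int_i^{i+1}h$ for all $i$. The error is then at most $-\int_t^{t+1}h\le-\log(1-y/t)\le2y/t$, and (5.5) follows again.

Next, apply Lemma 5.1 at the point $qy\ge t/2$ and rescale the integral:
$$q^{-1}\ell(qy)\le\int_{t/q}^th(y,s)\,ds+o(y/t).$$
For $s\le t/q$ we have $y/s\ge2$, so $h(y,s)\ge0$. Adding the two estimates and using (5.4) and (5.1), we find
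$$\ell(y)+E(y)\le\int_0^dh(y,s)\,ds+3\eta y+o(y/t)\le-5\eta y+B(y).$$
This proves (b), and (a) follows from (5.3).

It remains to check (c). The bound on $E$ was obtained above. The inequality $\ell\le0$ follows from (a) on $[1/K,Kq]$, and it holds term by term on $[0,1/K]$. ∎

### 5.2 Proof of Theorem 3.7

Now $\varepsilon_0=\varepsilon$ is fixed and $\kappa\to\infty$.

**The method.** Put
$$J=\Big\lfloor\frac{\log\kappa}{7\log\log\kappa}\Big\rfloor,\qquad t=\big\lceil\kappa^{1/(6J+6)}\big\rceil,\qquad Z=dq^J,$$
with the other parameters as in (3.1). Then $t=(\log\kappa)^{7/6+o(1)}$, so $J/t\to0$ and $\eta\log\kappa\to0$. It follows that
$$Z=(1+o(1))\,t\sqrt\kappa,\qquad u^\beta=(1+o(1))\,u^2\quad\text{uniformly for }1/Z\le u\le1. \tag{5.6}$$

We parametrize $[\lambda_-,\lambda_+]$ by
$$\Lambda(z)=\lambda_-+(\lambda_+-\lambda_-)\sin^2\varphi(z),\qquad\varphi(z)=\frac\pi2\Big(\frac zZ\Big)^{\beta/2},\qquad0\le z\le Z.$$
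The filters are
$$Q_0(\lambda)=\prod_{i=1}^d\Big(1-\frac\lambda{\Lambda(i)}\Big),\qquad Q_j(\lambda)=\prod_{i=t+1}^d\Big(1-\frac\lambda{\Lambda(iq^j)}\Big)\quad(0<j<J),$$
$$Q_J(\lambda)=\Big(1-\frac\lambda{\lambda_+}\Big)^{d_+}\prod_{i=t+1}^d\Big(1-\frac\lambda{\Lambda(iq^J)}\Big),$$
where the integer $d_+=o(d)$ is defined in (5.9) below.

Let $\nu=\lfloor\log\kappa/|\log\rho|\rfloor+1$ and $m=d+\max(\nu,d_+)$. Then $m=(1+o(1))d\le\log^5\kappa$. Since $\rho^\nu\lambda_+<\lambda_-$, Lemma 3.1 shows that $\chi(A^pr)<\varepsilon$ for some $p\in\{d,\dots,d+\nu-1\}$. A cycle takes the first such $p$, computes
$$\theta=\theta(A^pr),\qquad z_\theta=Z(\theta/\lambda_+)^\gamma,$$
and applies $Q_j$, where $j$ is the element of $\{0,\dots,J\}$ nearest to $\lfloor\log_qz_\theta\rfloor$.

**Comparison with the filters (3.2).** Let $\lambda=\Lambda(z)$, $\varphi=\varphi(z)$ and $\psi=\varphi(z')$ with $0<z'\le Z$. Euler's product for the sine gives
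$$1-\frac{\lambda}{\Lambda(z')}=\Big(1+\frac1{(\kappa-1)\sin^2\psi}\Big)^{-1}\prod_{l\in\mathbb Z}\Big(1-\frac{\varphi^2}{(\psi+l\pi)^2}\Big), \tag{5.7}$$
the infinite product being equal to $1-\sin^2\varphi/\sin^2\psi$. The factor with $l=0$ is $1-(z/z')^\beta$, and all other factors lie in $[0,1]$. Therefore
$$\log|Q_j(\lambda)|\le\ell(z/q^j)\quad(j\ge1),\qquad\log|Q_0(\lambda)|\le\ell(z)+2t\log^+z . \tag{5.8}$$

**The highest filter.** Put $y=z/q^J\le d$ and $u=(y/d)^\beta=(2\varphi/\pi)^2\le1$. The factors with $l\ne0$ in (5.7) contribute $-d\sum_{a\ge1}c_au^a/a$ to $\log|Q_J(\lambda)|$, where
$$c_a=\frac1d\sum_{i=t+1}^d\ \sum_{l\ne0}\big|(i/d)^{\beta/2}+2l\big|^{-2a}.$$
Since $\beta\to2$ and $t/d\to0$, for each fixed $a$ these Riemann sums converge to
$$\sum_{l\ne0}\int_0^1|x+2l|^{-2a}dx=\int_1^\infty x^{-2a}dx=\frac1{2a-1}.$$
By dominated convergence,
$$d_+:=\Big\lceil d\sum_{a\ge1}\frac1a\Big(\frac1{a\beta-1}-c_a\Big)^+\Big\rceil=o(d). \tag{5.9}$$

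Moreover $0\le1-\lambda/\lambda_+\le\cos^2\varphi\le e^{-u}$, because $\sin\varphi\ge2\varphi/\pi$. The extra factor in $Q_J$ thus contributes at most $-d_+u$. Comparing with the series in (5.2), and using $u^a\le u$, we get $\log|Q_J(\lambda)|\le\ell(y)-B(y)$. Lemma 3.3(b) now yields
$$\log|Q_J(\lambda)|+E(y)\le-\frac y{10Kt}\qquad(1/K\le y\le d). \tag{5.10}$$

**The lowest filter.** Let $z\le Kq$. If $z\le1$, then $\sum_{i=1}^dh(z,i)\le0$. If $z\ge1$, then Lemma 5.1 with $i_0=0$, together with (5.1) and (5.3), bounds this sum by $\log z+3=O(\log t)$.

The prefactors in (5.7) contribute $-G$ to $\log|Q_0(\lambda)|$. By $\sin\psi\le\psi$ and (5.6),
$$G\ge\sum_{i=1}^d\log\Big(1+\frac{g^2}{i^2}\Big)\qquad\text{for some }g=(1+o(1))\frac{2t}\pi .$$
The sum over all $i\ge1$ equals $\log\frac{\sinh\pi g}{\pi g}=(2+o(1))t$, and the terms with $i>d$ add up to at most $g^2/d=o(1)$. Hence
$$\log|Q_0(\Lambda(z))|\le-(2-o(1))\,t\qquad(0\le z\le Kq). \tag{5.11}$$

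**Location of the detected eigenvalue.** Suppose that a cycle selects level $j$, and let $\lambda=\Lambda(z)$ be an eigenvalue in its interval $\mathcal I$. We have
$$\Big(\frac zZ\Big)^\beta\le\frac{\lambda-\lambda_-}{\lambda_+-\lambda_-}\le\frac{\pi^2}4\Big(\frac zZ\Big)^\beta .$$
The middle term is at most $\lambda/\lambda_+\le2\theta/\lambda_+$, so $z\le2z_\theta$.

If $j\ge1$, then $z_\theta\ge q$, and (5.6) gives $\theta/\lambda_-\ge(1+o(1))t^4$. The middle term is then at least $(1-\varepsilon')\theta/(2\lambda_+)$, so $z\ge z_\theta/K$. Thus $y=z/q^j$ satisfies
$$y\le Kq\ \ (j=0),\qquad\frac1K\le y\le Kq\ \ (0<j<J),\qquad\frac1K\le y\le d\ \ (j=J).$$
By (5.8) and Lemma 3.3(c), every filter of level higher than $j$ has modulus at most $1$ at $\lambda$.

**Counting.** Suppose that $\|r_k\|>\tau\|r_0\|$ for all $k<N$. Step 3 in the proof of Theorem 3.4 applies to each of these cycles, with
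$$d\le D\le\log\frac1\tau+\log^6\kappa .$$
As in Step 4, let $j$ maximize $N_j/q^j$, let $M$ be the maximum, and consider the eigenvalue detected at the last cycle of level $j$.

If $j\ge1$, we repeat (3.8) with $S=0$. We use (5.8) and Lemma 3.3(a) when $j<J$, and (5.8) and (5.10) when $j=J$. The only new term comes from the first $t$ factors of $Q_0$, and it is at most
$$2tN_0\log z\le2tN_j\,q^{-j}\log(q^jd)=N_j\cdot O(t^{-2}\log t)\le\frac{N_j\,y}{20Kt}.$$
Hence $N_jy/(20Kt)\le D+d\le2D$, and so $M\le40K^2tD/q=o(D/t)$.

If $j=0$, then $M=N_0$, and (5.11) gives $(N_0-1)(2-o(1))\,t\le D$.

Since $D\ge t^4$, both cases give $M\le(\frac12+o(1))D/t$. By (5.6), the number of products is
$$mN\le mM\sum_{j=0}^Jq^j=(1+o(1))\,MZ\le\Big(\frac12+o(1)\Big)\sqrt\kappa\,D .\qquad∎$$

## References

[1] N. Agarwal, S. Goel and C. Zhang, *Acceleration via fractal learning rate schedules*, Proc. ICML, 2021; arXiv:2103.01338.

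[2] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959).

[3] J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790.

[4] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, *On lower and upper bounds for smooth and strongly convex optimization problems*, arXiv:1503.06833.

[5] Y. Arjevani and O. Shamir, *On the iteration complexity of oblivious first-order optimization algorithms*, arXiv:1605.03529.

[6] J.-P. Chehab, G. Kemlin, M. Raydan and Y. Saad, *Eigenvector-based acceleration strategies for gradient-type methods*, arXiv:2601.11145.

[7] M. J. Colbrook, G. Stepaniants and A. Townsend, *A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659.

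[8] K. Eriksson, C. Johnson and A. Logg, *Explicit time-stepping for stiff ODEs*, SIAM J. Sci. Comput., 25 (2003).

[9] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968).

[10] C. W. Gear and I. G. Kevrekidis, *Telescopic projective methods for parabolic differential equations*, J. Comput. Phys., 187 (2003).

[11] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979).

[12] Z. Kalousek, *Steepest descent method with random step lengths*, Found. Comput. Math., 17 (2017).

[13] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[14] T. A. Manteuffel, *Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration*, Numer. Math., 31 (1978).

[15] L. Pronzato, H. P. Wynn and A. A. Zhigljavsky, *Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces*, Math. Program., 107 (2006); arXiv:0802.4382.

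[16] L. Pronzato and A. Zhigljavsky, *Gradient algorithms for quadratic optimization with fast convergence rates*, Comput. Optim. Appl., 50 (2011).

[17] M. Raydan and B. F. Svaiter, *Relaxed steepest descent and Cauchy–Barzilai–Borwein method*, Comput. Optim. Appl., 21 (2002).

[18] L. Reichel, *The application of Leja points to Richardson iteration and polynomial preconditioning*, Linear Algebra Appl., 154–156 (1991).

[19] D. Young, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. and Phys., 32 (1953).

[20] B. Zhou, L. Gao and Y.-H. Dai, *Gradient methods with adaptive step-sizes*, Comput. Optim. Appl., 35 (2006).
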